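# The limits of weighted real-time search on the sliding-tile puzzle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted LRTA\* gives up a factor $w=1+\varepsilon$ in solution quality in order to learn with less effort. We determine how much this can save on the $n\times n$ sliding-tile puzzle, when the initial heuristic is $w$ times the Manhattan distance and look-ahead is full-width. For every weight there is an instance on which convergence requires examining $\exp(\Omega(n+n^2\ln(2w)/w^2))$ states, whatever the look-ahead depth and the tie-breaking. For all weights above an absolute constant, this exponent is attained up to a constant factor by minimin look-ahead of a suitable depth $\Theta(n)$ without duplicate elimination. With depth at most $n/10$, a single instance requires $\exp(\Omega(n^{4/3}))$ states for all weights. Finally, for fixed $\varepsilon>0$, the first trial alone examines $\exp(\Omega(n))$ states in the worst case, and $\exp(\Omega(\sqrt n))$ states on average over all solvable instances.

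*Keywords:* Real-time heuristic search; Weighted heuristics; Convergence process; Sliding-tile puzzle; Lower bounds

## 1. Introduction

A real-time search agent alternates between a bounded look-ahead and the execution of actions. If it follows the Learning Real-Time A\* (LRTA\*) algorithm [7] and solves the same problem repeatedly, it eventually learns an optimal solution. The time and memory needed for this are often prohibitive.

Shimbo and Ishida [12] proposed *weighted LRTA\** as a way around this intractability. They inflated the initial heuristic by a factor $1+\varepsilon$ and proved that the converged solution is within the same factor of optimal. On the Fifteen Puzzle the effect was striking. Within 40 million stored states, LRTA\* converged on none of 100 instances, while weighted LRTA\* with $\varepsilon=1$ converged on all of them. Their work leaves two issues open.

The first is the size of the saving. Their theorems bound the loss in quality, but they note that the reduction in effort lacks a theoretical justification. Complexity theory does not settle the matter. Solving the $n\times n$ puzzle optimally is NP-hard, yet a solution within a constant factor of optimal can be found in polynomial time [11]. One might therefore hope that a large constant weight makes learning tractable.

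The second issue closes their paper: can their methods, combined with deeper look-ahead, cope with larger puzzles?

We answer both questions asymptotically for weighted LRTA\* with the Manhattan distance and full-width look-ahead. Write $w=1+\varepsilon$, and measure effort by the number of distinct states examined.

1. For every weight and every depth, the worst-case effort until convergence is
$$\exp\Big(\Omega\Big(n+\frac{n^2\ln (2w)}{w^2}\Big)\Big)$$
(Theorem 3.6). Thus every fixed weight leaves the effort exponential in the number of tiles.

2. For $w$ above an absolute constant, minimin look-ahead without duplicate elimination, at a suitable depth $\Theta(n)$, attains this exponent up to a constant factor (Theorem 5.3).

3. With depth at most $n/10$, which includes the algorithm of [12], one instance requires effort $\exp(\Omega(n^{4/3}))$ for all weights (Theorem 3.7). Tuning the weight to the instance is therefore no substitute for deep look-ahead.

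4. For fixed $\varepsilon>0$, the first trial needs effort $\exp(\Omega(n))$ in the worst case and $\exp(\Omega(\sqrt n))$ on average (Theorems 4.1 and 4.3).

The lower bounds use no complexity assumption, and they hold for every tie-breaking strategy. We do not optimize constants, so the results make no prediction for particular small boards.

Section 2 describes the algorithm and develops two tools for counting examined states. Sections 3 and 4 give the lower bounds for convergence and for the first trial. Section 5 proves the upper bound. Section 6 discusses related work, and Section 7 lists open problems.

## 2. Weighted LRTA\* on the sliding-tile puzzle

Throughout, $n$ is larger than a suitable absolute constant. Constants in asymptotic notation are absolute unless stated otherwise.

### 2.1. State space and heuristic function

The *cells* are the points of $\{0,\dots,n-1\}^2$, written as (column, row), and $|\cdot|$ is the $\ell_1$ norm. Each piece is named after its goal cell. The piece $o=(0,0)$ is the *blank*, and the others are *tiles*.

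An *arrangement* is a permutation $x$ of the cells, where $x(p)$ is the piece on cell $p$. We write $\beta(x)$ for the cell holding the blank. A *move* exchanges the blank with an adjacent tile, at unit cost. The *goal* is the identity, and a *state* is an arrangement from which the goal can be reached.

Let $\operatorname{dist}(x,y)$ be the least number of moves between two states, and let $h^*(x)$ be the distance to the goal. The Manhattan distance is
$$M(x)=\sum_{p\ne\beta(x)}|x(p)-p|.$$
Each move changes $M$ by exactly one.

We use the classical solvability criterion [6,14]. On a rectangular board with both sides at least two, two arrangements are mutually reachable iff the permutation relating them has the same parity as the distance between their blanks. Applying this to the whole board and then to a small rectangle gives the following.

**Proposition 2.1.** *There is a constant $\kappa$ with this property. If two states agree outside a rectangle that contains both blanks and whose sides have between 2 and 5 cells, then they are joined by at most $\kappa$ moves inside that rectangle.*

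We put $\lambda=\kappa+10$.

### 2.2. The algorithm with deeper look-ahead

A *look-ahead of depth $d\ge1$* assigns to each non-goal state $x$ a *frontier* $F(x)$, and a cost $k(x,y)$ to each $y\in F(x)$, subject to the following conditions.

- $F(x)$ consists of states $y\neq x$ with $\operatorname{dist}(x,y)\le d$.
- $F(x)$ contains all states at distance exactly $d$, and it contains the goal if $h^*(x)\le d$.
- $k(x,y)\le d$ is the length of a designated move sequence from $x$ to $y$. This sequence is a shortest one if $y$ is the goal.

This covers minimin search [7] with or without duplicate elimination. We call the look-ahead *plain* if $F(x)$ contains every state other than $x$ that ends a sequence of exactly $d$ moves from $x$. Minimin without duplicate elimination is plain.

**Algorithm 1** (*Weighted LRTA\* with depth $d$*).

1. Initialize $h(x)\leftarrow wM(x)$ for all states, where $w=1+\varepsilon\ge 1$.
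2. Start a trial by setting $x\leftarrow s$, the initial state.
3. While $x$ is not the goal:
   - (a) Choose $y\in F(x)$ minimizing $k(x,y)+h(y)$, with arbitrary tie-breaking.
   - (b) Set $h(x)\leftarrow\max\{h(x),\,k(x,y)+h(y)\}$.
   - (c) Execute the designated moves to $y$, and set $x\leftarrow y$.
4. Keep $h$ and return to step 2.

For $d=1$ this is the algorithm of [12]. For larger $d$ it is the same algorithm run with the designated sequences as actions, so the completeness and $\varepsilon$-optimality theorems of [12] apply.

The values taken by the variable $x$ are the *decision states*. A trial is *quiet* if it changes no estimate. As in the experiments of [12], *convergence* means the end of the first quiet trial.

A state $x$ is *raised* if $h(x)>wM(x)$. These are the states that must be stored. A state is *examined* if it lies within distance $d$ of a state where step 3(a) has been executed. Counting examined states reflects our assumption that look-ahead is full-width, that is, it generates all states within distance $d$.

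### 2.3. The learning process

One high estimate forces the algorithm to have examined many states. The following set describes which ones.

**Definition 2.2.** For $D\ge0$, the *cone* $C(x,D)$ is the set of states $z$ for which there is a path of moves $x=v_0,v_1,\dots,v_t=z$ with
$$i+wM(v_i)<wM(x)+D\qquad(0\le i\le t).$$

**Lemma 2.3.** *If $h(x)\ge wM(x)+D$ at some moment, then every state of $C(x,D)$ has been examined by that moment. If $d=1$, every such state is raised.*

**Proof.** A raised state $v$ has been the center of a look-ahead. It also satisfies
$$h(v)\le d+h(y)\quad\text{whenever }\operatorname{dist}(v,y)=d, \tag{1}$$
because this held when $h(v)$ last changed, and estimates never decrease.

We show by induction on $t$ that $v_t$ is examined for every path satisfying $i+wM(v_i)<h(v_0)$ for all $i\le t$. The case $i=0$ of this condition says that $v_0$ is raised. Hence we are done if $\operatorname{dist}(v_0,v_t)\le d$. Otherwise some $v_i$ is at distance exactly $d$ from $v_0$, and $i\ge d$. By (1), $h(v_i)\ge h(v_0)-i$, so the induction hypothesis applies to $v_i,\dots,v_t$.

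If $d=1$, the same step can be taken with $i=1$ whenever $t\ge1$. All states on the path are then raised. □

Convergence supplies a high estimate at the initial state.

**Lemma 2.4.** *In a quiet trial, $h(s)\ge h^*(s)$, and $h(s)\ge wM(y)$ for each decision state $y$.*

**Proof.** Consecutive decision states $x,y$ satisfy $h(x)\ge k(x,y)+h(y)$. Summing gives $h(s)\ge\operatorname{dist}(s,y)+wM(y)$ for every decision state $y$, including the goal. □

To count the states of a cone, we use independent local modifications. Let $a,b\ge1$ be integers with $3a<n$ and $2b\le n$. The *$(a,b)$-comb* consists of the $ab$ disjoint *sites*
$$\{3i-2,\,3i-1,\,3i\}\times\{2j-1\},\qquad 1\le i\le a,\quad 1\le j\le b.$$
To *rotate* three consecutive cells of a row is to shift the first two tiles one cell to the right and the third tile two cells to the left.

For a state $x$ with $\beta(x)=o$ and a set $J$ of sites, let $x^J$ be obtained by rotating the sites in $J$. Rotations are even permutations, so the $x^J$ are $2^{ab}$ distinct states. The comb is *neutral* in $x$ if every tile on a site has its goal column strictly to its right.

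**Lemma 2.5.** *We have $\operatorname{dist}(x,x^J)\le\lambda ab$. Moreover, $x^J\in C(x,D)$ if*
$$\lambda ab+w\,(3a+2b+\kappa+4|J|)<D. \tag{2}$$
*If the comb is neutral in $x$, the term $4|J|$ may be omitted.*

**Proof.** Move the blank up column $0$. In each of the rows $0,2,\dots,2b-2$, move it out to column $3a-2$ and back. Finally, move it down column $0$ to $o$. This tour takes at most $4b+6ab$ moves, touches no site, and has no net effect.

When the blank first arrives below the left cell of a site in $J$, rotate that site and leave all other cells as they are. By Proposition 2.1 this takes at most $\kappa$ moves, in the rectangle formed by the site and the three cells below it. The resulting path ends at $x^J$ and has length at most $\lambda ab$.

Each state on this path is within $3a+2b+\kappa$ moves of some $x^{J'}$ with $J'\subseteq J$. To see this, undo the rotation in progress, if any, and return the blank along its row and column $0$. A rotation increases $M$ by at most $4$. In a neutral comb it changes $M$ by $-1-1+2=0$. The claims follow. □

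## 3. Lower bounds for convergence

We use two obstacles. The first forces the problem solver to climb in $M$, and its cost grows with the weight. The second makes $wM$ a severe underestimate, and it is effective for small weights.

### 3.1. Traps

For $1\le r<n$, let $T_r$ be the triangle of cells $p$ with $|p|\le r$.

**Definition 3.1.** A non-goal state $s$ with $\beta(s)=o$ is an *$r$-trap* if $s(p)\ge p$ coordinatewise for all $p\in T_r$. It is a *flat $r$-trap* if, moreover, $s(p)\ge(r,r)$ for all $p\in T_r\setminus\{o\}$.

**Lemma 3.2.** *Let $v$ be reached from an $r$-trap $s$ by moves that keep the blank in $T_r$. Then $M(v)\ge M(s)+|\beta(v)|$, with equality if the trap is flat.*

**Proof.** Tiles outside $T_r$ have not moved. A tile $t$ on a cell $p\in T_r$ contributes $|t-p|\ge|t|-|p|$, with equality if $t\ge p$. Summed over the tiles in $T_r$, the right-hand side is
$$\sum_t|t|-\sum_{p\in T_r}|p|+|\beta(v)|.$$
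The first two terms do not depend on $v$. Equality holds for every tile when $v=s$. In a flat trap it holds for every tile and every $v$. □

**Lemma 3.3.** *Let $s$ be an $r$-trap and let $d\le r/4$. Every trial has consecutive decision states $x,y$, both reached before the blank first leaves $T_r$, with*
$$r/2\le|\beta(x)|<3r/4\le|\beta(y)|.$$
*At convergence, $h(s)\ge wM(s)+3wr/4$.*

**Proof.** By Lemma 3.2, the goal cannot be reached while the blank stays in $T_r$. So there is a first moment at which $|\beta|=r$. The last decision state at or before that moment has $|\beta|\ge r-d\ge 3r/4$.

Let $y$ be the first decision state with $|\beta(y)|\ge3r/4$, and let $x$ be the preceding one. Then $|\beta(x)|\ge 3r/4-d\ge r/2$. The last claim follows by applying Lemmas 2.4 and 3.2 to $y$ in the quiet trial. □

**Proposition 3.4.** *For all sufficiently large $r$, all $w\ge1$ and all $d\ge 1$, Algorithm 1 started in an $r$-trap examines $2^{\Omega(r)}$ states by convergence. If $d>r/4$, the first look-ahead already does so.*

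**Proof.** Take the $(a,1)$-comb with $a=\lfloor r/(4\lambda+28)\rfloor$. If $d>r/4$, all $2^a$ states $s^J$ are within distance $\lambda a<d$ of $s$.

Otherwise, the left side of (2) is at most $w(r/4+2+\kappa)<3wr/4$. Lemmas 3.3, 2.5 and 2.3 show that every $s^J$ is examined. □

### 3.2. Scattered defects

The Manhattan distance ignores the journeys of the blank between misplaced tiles. We exploit this by placing small defects far apart.

Put $r=\lfloor n/2\rfloor$. For integers $10\le\ell\le n/10$ and $0\le b\le r/2$, construct $s(\ell,b)$ from the goal in two steps.

1. In each row $j$ with $1\le j\le 2b$, place on cell $(i,j)$ the tile $((i+1)\bmod n,\;j)$.
2. Rotate every triple $\{\ell i,\ell i+1,\ell i+2\}\times\{r+1+\ell j\}$, with $i,j\ge0$, that lies on the board.

The first step is needed only in Section 3.3.

**Lemma 3.5.** *The arrangement $s=s(\ell,b)$ is a state and an $r$-trap. It satisfies*
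$$M(s)\le 4bn+\frac{4n^2}{\ell^2},\qquad h^*(s)\ge\frac{n^2}{3\ell}.$$

**Proof.** The permutation fixes $o$ and consists of $2b$ cycles of length $n$ together with some 3-cycles. It is therefore even. The triples lie outside $T_r$, and $T_r$ does not meet the last column, so $s$ is an $r$-trap.

The number $S$ of triples satisfies
$$\frac{(n-2)^2}{2\ell^2}\le S\le\Big(\frac n\ell+1\Big)\Big(\frac n{2\ell}+1\Big)\le\frac{n^2}{\ell^2}.$$
Each triple contributes $4$ to $M$, and each shifted row contributes $2(n-1)$.

In any solution the blank visits every triple. Distinct triples are at distance at least $\ell-2\ge0.8\ell$, and $S-1\ge0.44\,n^2/\ell^2$. Hence $h^*(s)\ge(S-1)(\ell-2)\ge n^2/(3\ell)$. □

**Theorem 3.6** (Lower bound for every depth). *For every $w\ge1$ there is an initial state from which Algorithm 1, with any depth and any tie-breaking, examines*
$$\exp\Big(\Omega\Big(n+\frac{n^2\ln(2w)}{w^2}\Big)\Big)$$
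*states by convergence.*

**Proof.** Every $s(\ell,0)$ requires $2^{\Omega(n)}$ states by Proposition 3.4. This suffices if $w>n^{3/5}$, since the second term is then $O(n)$.

Let $w\le n^{3/5}$, $\ell=\lceil100w\rceil$ and $s=s(\ell,0)$. By Lemmas 2.4 and 3.5, at convergence
$$h(s)-wM(s)\ge\frac{n^2}{3\ell}-\frac{n^2}{25\ell}>D:=\frac{n^2}{4\ell}.$$
Take the $(a,a)$-comb with $a=\lfloor n/\sqrt{16\lambda\ell}\rfloor$, and consider the sets $J$ of exactly $j=\lfloor a^2/\ell\rfloor$ sites. Then
$$\lambda a^2\le D/4,\qquad 4wj\le a^2\le D/4,\qquad w(5a+\kappa)=O(n\sqrt\ell)\le D/4.$$
The last inequality holds for large $n$ because $\ell^{3/2}=O(n^{9/10})$.

Thus (2) holds, and all these states $s^J$ are examined by Lemma 2.3. Their number is $\binom{a^2}{j}\ge\ell^{\,j}$, where $j=\Theta(n^2/w^2)$. The larger of the two exponents we have obtained is at least half their sum. □

### 3.3. One instance for all weights

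The instance of Theorem 3.6 depends on the weight. Unless look-ahead is deep, a single instance defeats all weights.

**Theorem 3.7** (Lower bound for shallow look-ahead). *Let $s=s(\lceil n^{1/3}\rceil,\lfloor n^{1/3}\rfloor)$. For every $w\ge1$, every $d\le n/10$ and any tie-breaking, Algorithm 1 started in $s$ examines $\exp(\Omega(n^{4/3}))$ states by convergence. If $d=1$, it also stores that many states.*

**Proof.** Lemma 3.5 gives $M(s)\le8n^{4/3}$ and $h^*(s)\ge n^{5/3}/4$. Let $D=h(s)-wM(s)$ at convergence.

If $w\le n^{1/3}/64$, then $D\ge n^{5/3}/8$ by Lemma 2.4. For every $w$, Lemma 3.3 gives $D\ge wn/3$. Consequently, for all weights,
$$D\ge\max\{wn/3,\ n^{4/3}/192\}.$$
Take the $(a,b)$-comb with $a=\lfloor n/(400\lambda)\rfloor$ and $b=\lfloor n^{1/3}\rfloor$. Its sites lie in the shifted rows and avoid the last column, so it is neutral. Furthermore,
$$\lambda ab\le n^{4/3}/400<D/2,\qquad w(3a+2b+\kappa)\le wn/6\le D/2.$$
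Hence $C(s,D)$ contains all $2^{ab}$ states $s^J$, and Lemma 2.3 applies. □

### 3.4. Summary and discussion

A larger weight weakens the scattered defects but deepens the trap. A problem solver that cannot see across the trap pays for one obstacle or the other.

Lemma 2.3 uses only the update rule, so the results extend to the second algorithm of [12], upper-bounded LRTA\* with $\delta\ge2$, $d=1$ and initial lower bounds $M$. In a quiet trial, successive LRTA\* moves cost at most $h(s)\le h^*(s)$ in total. By [12, Proposition 4.12], upper-bounded LRTA\* then makes only LRTA\* moves in that trial, and Lemma 2.4 holds. The proof of Theorem 3.6 with $w=1$ shows that it stores $\exp(\Omega(n^2))$ states, even if its initial upper bounds are exact.

## 4. Lower bounds for the first trial

A user may be content with the first solution. For fixed $\varepsilon>0$, even this can take exponential effort.

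### 4.1. Escaping from a flat trap

On the way down a flat trap, the initial estimate drops by $w$ per move, whereas a move costs only one. A single raised state high in the trap therefore forces a large increase at the bottom.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $r$, all $\varepsilon>0$ and any tie-breaking. Started in a flat $r$-trap, the first trial of Algorithm 1 examines at least*
$$2^{\,c\min\{\varepsilon r,\ r^2\}}$$
*states if $d\le r/4$, and at least $2^{cr}$ states if $d>r/4$.*

**Proof.** The second case is contained in Proposition 3.4. Let $d\le r/4$ and $m=\min\{\varepsilon r,r^2\}$. We may assume that $m$ exceeds a suitable constant, since otherwise the claim is trivial for small $c$.

Take $x,y$ from Lemma 3.3. By Lemma 3.2, $M(y)>M(x)$. Just after the update that precedes the transition from $x$ to $y$,
$$h(x)\ge k(x,y)+h(y)>wM(x).$$

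Put $\rho=|\beta(x)|\ge r/2$. Consider a path $x=v_0,\dots,v_\rho=x'$ that slides the blank to $o$ by a shortest route. The blank stays in $T_r$, so $x'$ is again a flat $r$-trap. Lemma 3.2 gives
$$i+wM(v_i)=wM(x)-\varepsilon i\qquad(0\le i\le\rho).$$
Prefixing this path to the paths that define $C(x',\varepsilon r/2)$ shows that
$$C(x',\varepsilon r/2)\subseteq C\big(x,\ h(x)-wM(x)\big).$$
By Lemma 2.3, all states of $C(x',\varepsilon r/2)$ have been examined.

Take the $(a,a)$-comb with $a=\lfloor\sqrt m/(100\lambda)\rfloor$. It lies in $T_r$, to the left of column $r$, so it is neutral in $x'$. Clearly $\lambda a^2\le\varepsilon r/4$. We also have $w(5a+\kappa)<\varepsilon r/4$. Indeed, the left side is at most $2\varepsilon(r/20+\kappa)$ if $\varepsilon\ge1$, and at most $2(\sqrt{\varepsilon r}/20+\kappa)$ if $\varepsilon<1$. By Lemma 2.5, $C(x',\varepsilon r/2)$ contains $2^{a^2}=2^{\Omega(m)}$ states. □

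Flat traps exist for $r=\lfloor n/2\rfloor$. There are $(n-r)^2\ge|T_r|-1$ tiles whose goals are at least $(r,r)$. Fill $T_r\setminus\{o\}$ with such tiles, and correct the parity by exchanging two tiles outside $T_r$ if necessary. Hence, for fixed $\varepsilon>0$ and any depth, the worst first trial examines $\exp(\Omega(n))$ states.

**Remark 4.2.** The weight is essential here. For $d=1$, the proof shows that the stated effort is spent before the blank first reaches $|\beta|=r$. In contrast, if $\varepsilon=0$, suitable tie-breaking takes the blank there in $r$ moves along row $0$. After $i<r$ such moves, all neighbors of the current state have the estimate $M(s)+i+1$, including the one just left.

### 4.2. Random instances

Smaller flat traps arise by chance.

**Theorem 4.3.** *Fix $\varepsilon>0$ and $0<\eta<1$. The following hold for any depth and any tie-breaking, with constants depending only on $\varepsilon$ and $\eta$.*

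1. *If $s$ is uniform among the states with $\beta(s)=o$, then with probability at least $1-\eta$ the first trial examines $\exp(\Omega(n^{1/3}))$ states.*
2. *If $s$ is uniform among all states, the expected number of states examined in the first trial is $\exp(\Omega(\sqrt n))$.*

**Proof.** By Theorem 4.1 there is $\gamma=\gamma(\varepsilon)>0$ such that, for large $r$, a flat $r$-trap forces $e^{\gamma r}$ examined states.

Let $3\le r\le n/4$, and condition on $\beta(s)=o$. The tiles on the $t=r(r+3)/2\le r^2$ other cells of $T_r$ form a uniformly random sequence of distinct tiles, because exactly half the completions of each such sequence are solvable. The probability of a flat $r$-trap is therefore
$$\prod_{i=0}^{t-1}\frac{(n-r)^2-i}{n^2-1-i}\ \ge\ \Big(1-\frac{2r}n\Big)^{r^2}\ \ge\ \max\Big\{1-\frac{2r^3}{n},\ e^{-4r^3/n}\Big\}.$$
For the first claim, take $r=\lfloor(\eta n/2)^{1/3}\rfloor$.

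For the second, take $r=\lfloor\sqrt{\gamma n/8}\rfloor$. The blank is on $o$ with probability $n^{-2}$, so the expectation is at least $n^{-2}e^{\gamma r-4r^3/n}\ge n^{-2}e^{\gamma r/2}$. □

## 5. A matching upper bound

We now show that Theorem 3.6 cannot be improved once the weight exceeds an absolute constant. Look-ahead of a suitable linear depth sees across every trap, and learning is then confined to states with small Manhattan distance.

### 5.1. Progress within a linear horizon

For arrangements $x,y$, let $\Delta(x,y)$ be the sum, over all tiles, of the distance between the tile's cells in $x$ and in $y$. Let $\tau(x,y)$ be the length of a shortest walk on the board through all cells where $x$ and $y$ differ. The following estimate is of the kind underlying the approximation algorithm of Ratner and Warmuth [11]. We include a proof of the form we need.

**Lemma 5.1.** *For all states $x,y$, we have $\operatorname{dist}(x,y)=O(n+\Delta(x,y)+\tau(x,y))$.*

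**Proof.** See Appendix A. □

**Lemma 5.2.** *There is an integer constant $A\ge1$ with this property. For every state $x$, either $h^*(x)\le An$, or there is a state $y$ with $\operatorname{dist}(x,y)\le An$ and*
$$M(y)\le M(x)-1-\tfrac15\min\{\sqrt{M(x)},\,n\}.$$

**Proof.** Write $m=M(x)$. If $m<144$, then $x$ differs from the goal in at most 144 cells, and Lemma 5.1 gives $h^*(x)=O(n)$. Otherwise put
$$K=\min\{\lfloor\sqrt m/2\rfloor,\ n\}\ge6.$$
We first find an arrangement $y$ with $M(y)\le m-K$ and $\Delta(x,y),\tau(x,y)=O(n)$.

Decompose the permutation $x$ into cycles, ignoring fixed points. List each cycle as $p_0,p_1,\dots$ with $p_{i+1}=x(p_i)$, putting $\beta(x)$ last if it occurs. The *mass* of a cycle is the total contribution of its tiles to $M(x)$. The masses are positive integers with sum $m$. The cells of a cycle lie on a walk whose length is at most its mass. *Solving* a cycle, by putting all its pieces on their goal cells, lowers $M$ by its mass.

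*Case 1: some cycle has mass at least $3n$.* Take the shortest prefix $p_0,\dots,p_j$ whose tiles contribute at least $3n$. They contribute less than $5n$, and the prefix does not contain the blank. Send the tile on $p_i$ to its goal $p_{i+1}$ for $i<j$, and send the tile on $p_j$ to $p_0$. These tiles now contribute at most $2n$, so $M$ drops by at least $n\ge K$. Also $\Delta\le7n$ and $\tau\le5n$.

*Case 2: some cycle has mass in $[K,3n)$.* Solve it. Then $\Delta,\tau\le3n$.

*Case 3: all masses are less than $K$.* Let $q=\lceil\sqrt K\rceil$, and divide the board into at most $q^2\le4K$ boxes of side at most $\lceil n/q\rceil$. Assign each cycle to the box containing its first cell. Some box receives mass at least $m/(4K)\ge K$. Among the cycles assigned to it, choose a minimal family of total mass at least $K$, and solve them. The family has at most $K$ cycles and mass less than $2K$, so $\Delta<2K$.

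To visit their first cells, use the strip method [3]. Cut the box into at most $q$ horizontal strips of height $O(n/q^2+1)$, and sweep the strips in turn. This takes
$$O\big(q\cdot n/q+K(n/q^2+1)\big)=O(n)$$
steps. Detours along the chosen cycles add at most $4K$ steps. Thus $\tau=O(n)$.

In each case, if the resulting arrangement is not a state, exchange two adjacent tiles to correct its parity. This increases $M$ and $\Delta$ by at most $2$, and $\tau$ by $O(n)$. By Lemma 5.1 we obtain a state at distance $O(n)$ from $x$. Its Manhattan distance is lower than $m$ by at least
$$K-2\ \ge\ 1+K/2\ \ge\ 1+\tfrac15\min\{\sqrt m,n\}.\qquad\square$$

### 5.2. Convergence with deep look-ahead

**Theorem 5.3.** *Let $w\ge20A$, and use a plain look-ahead of depth $d$ with $An<d\le2An$. From every initial state and with any tie-breaking, the total numbers of moves executed and of look-ahead nodes generated until convergence are*
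$$\exp\Big(O\Big(n+\frac{n^2\ln(2w)}{w^2}\Big)\Big).$$

**Proof.** First we show that every non-goal state $x$ has some $y\in F(x)$ with
$$M(y)\le M(x)-\tfrac15\min\{\sqrt{M(x)},n\}. \tag{3}$$
If $h^*(x)\le An$, take the goal. Otherwise take a shortest path to the state given by Lemma 5.2. Add one move if its length differs from $d$ in parity, and pad it with back-and-forth moves to length exactly $d$. The endpoint satisfies (3), and it belongs to $F(x)$ because the look-ahead is plain.

Next we bound the estimates. Put $\sigma=10d/w\le n$, and define the increasing function
$$\Psi(m)=w\max\{m,\ \sigma\sqrt m\}.$$
Comparing derivatives on each side of $\sigma^2$ shows that, for $m\ge m'\ge0$,
$$\Psi(m)-\Psi(m')\ge\max\Big\{w\sigma(\sqrt m-\sqrt{m'}),\ \frac w2(m-m')\Big\}.$$
Apply this to $m=M(x)$ and $m'=M(y)$ in (3). If $m\le n^2$, then $\sqrt m-\sqrt{m'}\ge1/10$, and the first term is at least $d$. If $m>n^2$, the second term is at least $wn/10\ge d$. In both cases
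$$d+\Psi(M(y))\le\Psi(M(x)).$$
By induction on the updates, $h(x)\le\Psi(M(x))$ holds for all states at all times. In particular, **only states with $M(x)<\sigma^2$ are ever raised.**

A state is determined by the displacement vectors of its tiles. For an integer $1\le m\le n^2$, the number of states with $M\le m$ is therefore at most
$$2^m\binom{2n^2+m}{m}\le\Big(\frac{6en^2}{m}\Big)^m.$$
The right side increases on $0<m\le n^2$, and $n/\sigma\le w/10$. So the number $N$ of states that can be raised satisfies
$$N\le w^{2\sigma^2}=\exp\big(O(n^2\ln(2w)/w^2)\big).$$

Finally we count iterations. Every estimate has the form $wi+j$ with nonnegative integers $i,j$. A raised estimate is less than $w\sigma^2\le10dn$, so it has $i\le n^2$ and $j\le10dn$. An unraised estimate is $wi$ with $i\le2n^3$. Thus all estimates belong to a set of $V=O(n^4)$ values.

At most $NV$ iterations change an estimate, so there are at most $NV+1$ trials until convergence. In an iteration that changes nothing, the next decision state has a strictly smaller estimate than the current one. Hence a trial contains at most $V$ such iterations in a row. There are therefore $O(NV^2)$ iterations in all. Each generates $O(4^d)$ nodes and executes at most $d$ moves. □

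Theorems 3.6 and 5.3 together determine the trade-off.

**Corollary 5.4.** *Let $E(n,w)$ be the worst-case number of states examined by Algorithm 1 until convergence, minimized over all look-aheads of Section 2.2. For $w\ge20A$,*
$$\ln E(n,w)=\Theta\Big(n+\frac{n^2\ln(2w)}{w^2}\Big).$$
*For $1\le w<20A$, the quantity $\ln E(n,w)$ is $\Omega(n^2)$ and $O(n^2\ln n)$.*

The last upper bound simply counts all states. In particular, effort $\exp(O(n))$ is achievable exactly when $w=\Omega(\sqrt{n\ln n})$. By Theorem 3.7, it also requires depth greater than $n/10$.

## 6. Related work

### 6.1. Weighted off-line search

Cones are the real-time counterpart of the states that best-first search must expand in the analysis of Dechter and Pearl [2]. For this reason our instances also give lower bounds for weighted A\* [10] with reopening.

Until a state of $C(s,D)$ is expanded, the open list contains a state on its defining path with priority below $wM(s)+D$. For the values of $D$ guaranteed in Section 3, every solution path has a point with $i+wM(v_i)\ge wM(s)+D$, either at the goal or at the rim of the trap. The whole cone is therefore expanded before a solution is returned. Thus the bounds of Theorems 3.6 and 3.7 also hold for the expansions of weighted A\* with the Manhattan distance.

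Wilt and Ruml [15] studied empirically when larger weights slow down weighted A\*. Korf, Reid and Edelkamp [8] predicted the effort of optimal search from the distribution of heuristic values. Helmert and Röger [4] proved exponential bounds for A\* in several planning domains. We know of no earlier superpolynomial lower bound for the sliding-tile puzzle that holds for all weights.

### 6.2. Sturtevant and Bulitko's scrubbing bounds

The closest lower bounds for real-time search are due to Sturtevant and Bulitko [13]. Under unfavorable tie-breaking and structural conditions on the state space, they show that an agent must raise some estimate substantially, and that consistency spreads this increase over a neighborhood. Section 4 follows the same plan. Here, however, the weight itself creates the large increase, which is why no assumption on tie-breaking is needed.

### 6.3. Look-ahead and local minima

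Bulitko and Lee's LRTS [1] combines weighting with deeper look-ahead. They prove completeness, convergence and bounds on solution quality, and study the effect of the parameters experimentally. The execution of a whole look-ahead path in Algorithm 1 follows their work, although their update rule differs from minimin. Bounding the distance to an improving state, as in Lemma 5.2, is the approach of Hoffmann's analysis of local search topology [5].

### 6.4. Algorithms specific to the puzzle

Ratner and Warmuth [11] proved NP-hardness and outlined a polynomial-time constant-factor approximation. Parberry [9] gave a real-time algorithm that solves every instance in $O(n^3)$ moves. Our lower bounds thus concern the learning method and its heuristic, and not the difficulty of finding some solution.

## 7. Summary and future directions

We have measured what weighting can achieve for LRTA\* on the sliding-tile puzzle with the Manhattan distance. With the best full-width look-ahead and a weight $w$ above an absolute constant, the logarithm of the worst-case convergence effort is $\Theta(n+n^2\ln(2w)/w^2)$. Weighting therefore gives a provable saving, but no weight makes convergence polynomial. Look-ahead of depth at most $n/10$ cannot bring the exponent below order $n^{4/3}$. For fixed $\varepsilon>0$, even the average first trial is superpolynomial.

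Three questions remain. For small weights, Corollary 5.4 leaves a factor $\ln n$ in the exponent. For depth one, we have no upper bound matching Theorem 3.7. Finally, our model does not include selective look-ahead such as alpha pruning, and it would be useful to know whether this can avoid the term $n$ in the exponent.

## Appendix A. Proof of Lemma 5.1

Slide the blank to $o$ along a shortest route in both $x$ and $y$, obtaining $x'$ and $y'$. This costs at most $4n$ moves, and $\Delta(x',y')\le\Delta(x,y)+4n$. Every cell where $x'$ and $y'$ differ is either a cell where $x$ and $y$ differ, or lies on one of the two routes. So all these cells lie on a closed walk $W$ from $o$ of length $\tau(x,y)+O(n)$.

**An auxiliary game.** The blank stays on $o$ while a cursor moves over the board. In one step, the cursor either moves to an adjacent cell, or exchanges the tile under it with an adjacent tile. We claim that $x'$ can be turned into $y'$ in
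$$L=O(n+\Delta(x,y)+\tau(x,y))$$
steps, with the cursor starting and ending on $o$.

Two cells $p,q\ne o$ at distance $\rho$ are joined by a shortest route that avoids $o$, namely one through their coordinatewise maximum. Their tiles can be exchanged, with all other tiles restored, by $2\rho-1$ adjacent exchanges along this route.

Let $\pi$ send the cell of each tile in $x'$ to its cell in $y'$. The cursor follows $W$. When it first meets a cell $p_0$ of a nontrivial cycle $p_0,\dots,p_j$ of $\pi$, it exchanges the contents of $p_{i-1}$ and $p_i$ for $i=j,\dots,1$, and returns to $p_0$. This places all tiles of the cycle correctly in $O(\sum_i|p_i-p_{i-1}|)$ steps. Summing over the cycles proves the claim.

**Simulation by legal moves.** Maintain a simple path $P$ from $o$ to the cursor. When the cursor enters a cell outside $P$, append that cell. When it enters a cell of $P$, delete cells from the end of $P$, one at a time, until that cell is the end. There are no more deletions than additions.

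The game thus yields a sequence of at most $2L+1$ pairs $(z,P)$, where $z$ is the current arrangement. Consecutive pairs differ by one addition, one deletion, or one adjacent exchange at the end of $P$.

To each pair we associate a state $R(z,P)$. Starting from $z$, slide the blank along $P$. Since $P$ is simple, each tile moves by at most one cell. If the result is not solvable, also exchange the tiles on two neighbors of the end of $P$. This corrects the parity.

For consecutive pairs, the associated states differ only at cells within distance two of the end of the earlier path, and both blanks lie among those cells. These cells fit in a $5\times5$ square clipped to the board. By Proposition 2.1, the two states are at most $\kappa$ moves apart.

The first associated state is $x'$ and the last is $y'$. Hence $\operatorname{dist}(x,y)\le4n+2\kappa L$. □
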